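\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\setlist[enumerate,1]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\maxnorm}[1]{\lVert #1 \rVert_{\max}}
\newcommand{\mnorm}[1]{\lVert #1 \rVert_{L_\infty}}
\newcommand{\fnorm}[1]{\lVert #1 \rVert_{\mathrm F}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\Xs}{X_{\mathrm{stk}}}
\newcommand{\ys}{y_{\mathrm{stk}}}
\newcommand{\Ss}{\hat\Sigma_{\mathrm{stk}}}
\newcommand{\Su}{\hat\Sigma_{\mathrm u}}
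\newcommand{\bext}{\hat\beta_{\mathrm{ext}}}
\newcommand{\binit}{\tilde\beta^{\mathrm{init}}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the\\
Debiased External-Model-Assisted Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Debiased External-model-Assisted Lasso (DEAL) of Zhang, Ye and Li,
which fits and debiases a Lasso on labelled data stacked with pseudo-labelled
covariates. Their main theorem states that each coordinate of the estimator is
asymptotically linear and normal. Its proof first develops an estimation theory for
the stacked Lasso, from a restricted eigenvalue condition and a surrogate bound on the
imputation bias. We give a shorter proof that omits this stage. The matrix used for
debiasing bounds the debiasing remainder by half of itself plus a negligible term, so
the expansion follows in a few lines from the optimality condition of the Lasso. The
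theorem is recovered at full strength, with no appeal to restricted eigenvalues,
prediction error, bias surrogates or the rate of the external estimator. Only textbook
probability inequalities are quoted.
\end{abstract}

\textit{Keywords:} asymptotic linearity, debiased Lasso, high-dimensional inference,
pseudo-labels, semi-supervised learning.

\section{Introduction}\label{sec:intro}

In many regression studies responses are expensive, covariates are cheap, and a model
trained elsewhere is at hand to predict the responses that were never measured. Its
predictions are informative but biased. Prediction-powered inference
\citep{angelopoulos2023} deals with the bias by estimating it on the labelled sample
and subtracting it.

For sparse linear regression, \citet{zhang2026} propose a different use of the
predictions. Their Debiased External-model-Assisted Lasso (DEAL) partially corrects the
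external coefficient, imputes responses with it, and runs a debiased Lasso on the
enlarged sample. The guarantee on which their confidence intervals rest is a
coordinate-wise central limit theorem, their Theorem~2. We know of no proof other than
theirs.

That proof treats the stacked Lasso and its debiasing as separate problems. It obtains
the error of the Lasso from a restricted eigenvalue condition, and then multiplies this
error by the tolerance of the debiasing matrix. We show that the first problem need not
be solved. Let $\delta$ be the Lasso error and $R$ the debiasing remainder. The
tolerance makes $R$ a small fraction of $\delta$ in the supremum norm, while the
optimality condition shows that $\delta$ and $R$ differ by a term of the order of the
penalty. Together these two facts give an inequality for $R$ alone.

The argument borrows from two lines of work. One is the debiased Lasso of
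\citet{zhangzhang2014}, \citet{vandegeer2014} and \citet{javanmard2014}, which supplies
the split into a linear term and a remainder. The other is the study of
$\ell_1$-methods in the supremum norm. \citet{lounici2008} treats Gram matrices that
are entrywise close to the identity, and \citet[Section~2.5]{vandegeer2014notes}
combines the optimality condition with the population precision matrix. Closest to our
argument is that of \citet{juditsky2011}. For a design $X$ they derive error bounds,
including bounds for the Lasso, from a contrast matrix $H$ such that
$\norm{v}_\infty\le\norm{H^\top Xv}_\infty+\gamma\norm{v}_1$ for all $v$, with $\gamma$
small against the reciprocal of the sparsity. The absorption device in our
Proposition~\ref{prop:remainder} is theirs. What we observe is that the debiasing step
of DEAL already provides such a contrast matrix, and that the hypotheses of the theorem
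already make $\gamma$ small enough. The cone inequality that we use is standard
\citep{bickel2009}. The decomposition of the score, and the conditioning that handles
its unlabelled part, follow \citet{zhang2026}.

The simplification has two parts. First, one deterministic inequality replaces both the
stacked-Lasso rate theorem and the remainder bound built on it. Second, the imputation
bias is bounded once, directly from the hypothesis of the theorem, and that bound serves
for both the choice of penalty and the final expansion.

Section~\ref{sec:setup} lists the assumptions and Section~\ref{sec:method} recalls the
estimator. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:discussion} compares the two proofs. Complete proofs follow in
Section~\ref{app:proofs} of the supplementary material.

\section{Problem setup and assumptions}\label{sec:setup}

\subsection{Data structure and high-dimensional regime}

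The data are a labelled sample $(X_0,y_0)$ with $X_0\in\R^{n_0\times p}$, unlabelled
covariates $\tilde X\in\R^{N\times p}$, and an external estimator $\bext\in\R^p$. The
model is
\[
  y_0=X_0\beta^\star+\varepsilon_0,\qquad s:=\norm{\beta^\star}_0 .
\]
Put $m:=n_0+N$, let $\Xs:=(X_0;\tilde X)\in\R^{m\times p}$ be the stacked design, and
set
\[
  \hat\Sigma_0:=X_0^\top X_0/n_0,\qquad
  \Su:=\tilde X^\top\tilde X/N,\qquad
  \Ss:=\Xs^\top\Xs/m .
\]
Limits are taken as $n_0,N,p\to\infty$ with $\log p=o(\min\{n_0,N\})$. The symbols
$\maxnorm{\cdot}$, $\mnorm{\cdot}$ and $\fnorm{\cdot}$ stand for the largest absolute
entry, the largest absolute row sum and the Frobenius norm of a matrix, and
$\norm{\cdot}_{\psi_2}$ is the sub-Gaussian norm.

\begin{assumption}[Design and noise]\label{ass:design}
There are fixed positive constants $c_\Sigma,C_\Sigma,K,\sigma$ for which the following
hold.

\emph{(a)} The rows of $\Xs$ are independent copies of a centred vector $x$ with
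covariance $\Sigma$, where $\lambda_{\min}(\Sigma)\ge c_\Sigma$,
$\lambda_{\max}(\Sigma)\le\mnorm{\Sigma}\le C_\Sigma$, and
$\norm{x^\top v}_{\psi_2}\le K\norm{v}_2$ for all $v$.

\emph{(b)} The vector $\varepsilon_0$ is independent of $\Xs$. Its entries are i.i.d.\
and centred, with variance $\sigma^2$ and $\norm{\varepsilon_{0,i}}_{\psi_2}\le K$.
\end{assumption}

\subsection{External estimator and shrinkage level}

DEAL uses a shrinkage level $\hat t\in[0,1]$, which \citet{zhang2026} compute from
$\bext$ and a separate tuning sample. The formula for it is irrelevant here. We need
only the independence given by their sample splitting and their Assumption~5.

\begin{assumption}[Independence]\label{ass:indep}
The pair $(\bext,\hat t)$ is independent of $(X_0,\varepsilon_0,\tilde X)$.
\end{assumption}

\subsection{Debiasing matrices}

The estimator also uses two $p\times p$ matrices: $M_1$, computed from $X_0$, and
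$M_2$, computed from $\Xs$. In \citet{zhang2026} they solve the programmes of
\citet{javanmard2014} for $\hat\Sigma_0$ and $\Ss$. Any construction with the following
properties will do.

\begin{assumption}[Approximate inverses]\label{ass:JM}
There are tolerances $\mu_1\asymp\sqrt{(\log p)/n_0}$ and
$\mu_2\asymp\sqrt{(\log p)/m}$ such that, with probability tending to one,
\[
  \maxnorm{M_1\hat\Sigma_0-I_p}\le\mu_1,\qquad \maxnorm{M_2\Ss-I_p}\le\mu_2 .
\]
In addition, $\mnorm{M_1}+\mnorm{M_2}=\Op(1)$.
\end{assumption}

\section{The DEAL estimator}\label{sec:method}

We recall the four stages of the construction of \citet{zhang2026}.

\emph{Stage 1 (initialiser).} Correct the external estimator by
\[
  \binit:=\bext+\frac{\hat t}{n_0}\,M_1X_0^\top(y_0-X_0\bext).
\]

\emph{Stage 2 (imputation).} Extend the response to $\ys:=(y_0;\tilde X\binit)\in\R^m$.

\emph{Stage 3 (stacked Lasso).} For a penalty $\lambda>0$, take any
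\begin{equation}\label{eq:lasso}
  \hat\beta\in\operatorname*{argmin}_{\beta\in\R^p}
  \Bigl\{\frac1{2m}\norm{\ys-\Xs\beta}_2^2+\lambda\norm{\beta}_1\Bigr\}.
\end{equation}

\emph{Stage 4 (debiasing).} Report
\begin{equation}\label{eq:debias}
  \tilde\beta:=\hat\beta+\frac1m M_2\Xs^\top(\ys-\Xs\hat\beta).
\end{equation}

The penalty may depend on the data. It is required to satisfy
\begin{equation}\label{eq:lambda}
  \lambda\ge K_0\lambda_\circ,\qquad
  \lambda_\circ:=\sigma\sqrt{\frac{\log p}{m}}
  +\frac Nm\,\hat t\,\Bigl(1+\sqrt{\frac pN}\Bigr)\sqrt{\frac{\log p}{n_0}},
\end{equation}
where $K_0$ is a sufficiently large constant depending only on
$(c_\Sigma,C_\Sigma,K,\sigma)$.

\section{Asymptotic theory}\label{sec:theory}

\subsection{The score and the debiasing remainder}

Write $g:=\Xs^\top(\ys-\Xs\beta^\star)/m$ for the score of the stacked sample. Our
first result says that $\tilde\beta-\beta^\star$ is close to $M_2g$. It involves no
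randomness, and it does not depend on how the responses were produced.

\begin{proposition}[Self-bounding remainder]\label{prop:remainder}
Let $\Xs$, $\ys$ and $M_2$ be arbitrary, and define $\tilde\beta$ by \eqref{eq:lasso}
and \eqref{eq:debias}. If $\norm{g}_\infty\le\lambda/2$,
$\maxnorm{M_2\Ss-I_p}\le\mu_2$ and $8s\mu_2\le1$, then
\[
  \norm{\tilde\beta-\beta^\star-M_2g}_\infty\le12\,\mnorm{M_2}\,\mu_2s\lambda .
\]
\end{proposition}

\subsection{CLT for the debiased estimator}

Substituting the linear model in Stage~1 splits the error of the initialiser into bias
and noise:
\begin{equation}\label{eq:init}
  \binit-\beta^\star=r+\hat tZ,\qquad
  r:=(I_p-\hat tM_1\hat\Sigma_0)(\bext-\beta^\star),\qquad
  Z:=\frac{M_1X_0^\top\varepsilon_0}{n_0}.
\end{equation}
We measure both parts in the norm
\[
  \norm{v}_*:=\norm{v}_\infty+\sqrt{\frac{\log p}{N}}\,\norm{\Sigma^{1/2}v}_2 .
\]
For a fixed coordinate $j$, with $e_j$ the $j$th basis vector, define
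\[
  A_n:=I_p+\frac{\hat tN}{n_0}\Su M_1,\qquad
  w:=X_0A_n^\top M_2^\top e_j\in\R^{n_0},
\]
\[
  \tau_{j,n}^2:=\frac{\sigma^2n_0}{m}\,
  e_j^\top M_2A_n\hat\Sigma_0A_n^\top M_2^\top e_j=\frac{\sigma^2\norm{w}_2^2}{m}.
\]

\begin{theorem}[Asymptotic linearity and normality; Zhang, Ye and Li]\label{thm:CLT}
Let Assumptions~\ref{ass:design}--\ref{ass:JM} and \eqref{eq:lambda} hold. Suppose that,
in probability,
\begin{enumerate}
  \item $\sqrt m\,\norm{r}_*\to0$;
  \item $\sqrt m\,\mu_2s\lambda\to0$;
  \item $\tau_{j,n}^2\to\tau_j^2\in(0,\infty)$;
  \item $\norm{w}_\infty/\norm{w}_2\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:linear}
  \sqrt m\,(\tilde\beta_j-\beta_j^\star)
  =\frac1{\sqrt m}\sum_{i=1}^{n_0}w_i\,\varepsilon_{0,i}+\op(1),
\end{equation}
and $\sqrt m\,(\tilde\beta_j-\beta^\star_j)\Rightarrow\mathcal N(0,\tau_j^2)$.
\end{theorem}

\begin{remark}[Agreement with the original statement]\label{rem:strength}
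Conditions (i)--(iv) and both conclusions are those of
\citet[Theorem~2]{zhang2026}, where our $r$ is written $r(\hat t)$. Our three
assumptions correspond to their Assumptions~1, 5 and~6. Their penalty is the one
prescribed in their Theorem~1. It has the lower bound \eqref{eq:lambda} with a further
non-negative term $Nb_n/m$ added to $\lambda_\circ$, where $b_n$ is a surrogate for the
bias, so it is covered here. We do not use their restricted eigenvalue condition, their
rate condition on $\bext$, or the convergence of $N/n_0$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The original proof reaches the debiasing remainder through a rate theorem for the
stacked Lasso \citep[Theorem~1]{zhang2026}. That theorem tunes the penalty against a
bias surrogate, furnished by their Lemma~S6 and the rate of $\bext$. It then derives
the basic inequality, bounds the prediction error from below by a restricted eigenvalue,
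and passes through a compatibility inequality to the $\ell_1$ error. Of this chain we
keep only the cone inequality, read off the optimality condition. The quadratic form of
$\Ss$ is used only through its sign, and the bias is disposed of by condition~(i). The
gain is one of economy more than of generality: at the sparsity that (ii) permits, a
restricted eigenvalue bound could be derived by a further argument
\citep{vandegeer2009}, but the proof never calls for one.

Two ingredients are common to both proofs: a bound on the score, and a conditional
normal approximation for the linear term. In the first we are slightly more explicit.
The proof of Lemma~S8 of \citet{zhang2026} controls $Z$ by $\Op$ estimates, whereas a
fixed $K_0$ requires a fixed constant that works with probability tending to one.
Lemma~\ref{lem:noise} provides this constant, even though $\mnorm{M_1}$ is only assumed
to be bounded in probability.

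Our scope is that of the main theorem. In particular, as in its original proof, $M_1$
does not depend on $\tilde X$. The separate results of \citet{zhang2026} on pooled
nodewise precision estimates, misspecification and covariate shift are not treated here.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs}\label{app:proofs}

\subsection{The debiasing remainder}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Let $\delta:=\hat\beta-\beta^\star$. The optimality condition for \eqref{eq:lasso} is
\[
  g-\Ss\delta=\lambda z,\qquad \norm{z}_\infty\le1,\qquad
  z_k\hat\beta_k=|\hat\beta_k|\ \text{ for all }k .
\]
In particular $\norm{\Ss\delta}_\infty\le3\lambda/2$. Since $z_k\delta_k=|\delta_k|$
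outside the support of $\beta^\star$, and $\Ss$ is positive semidefinite,
\[
  \norm{\delta}_1-2s\norm{\delta}_\infty\le z^\top\delta
  \le g^\top\delta/\lambda\le\tfrac12\norm{\delta}_1 ,
\]
so that $\norm{\delta}_1\le4s\norm{\delta}_\infty$. By \eqref{eq:debias}, the remainder
$R:=\tilde\beta-\beta^\star-M_2g$ equals $(I_p-M_2\Ss)\delta$. Using this identity
twice, the second time in the form $\delta=R+M_2\Ss\delta$, we get
\[
  \norm{R}_\infty\le\mu_2\norm{\delta}_1\le4s\mu_2\norm{\delta}_\infty
  \le4s\mu_2\bigl(\norm{R}_\infty+\tfrac32\lambda\mnorm{M_2}\bigr).
\]
As $4s\mu_2\le\frac12$, the claim follows.
\end{proof}

\subsection{Probability bounds}

We quote three classical inequalities, in which $c>0$ is an absolute constant.

\emph{Hoeffding} \citep[Theorem~2.6.3]{vershynin2018}. If $\xi_i$ are independent and
centred with $\norm{\xi_i}_{\psi_2}\le K$, then for every fixed vector $a$ and $u\ge0$,
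\[
  \Pr\bigl(|a^\top\xi|>uK\norm{a}_2\bigr)\le2e^{-cu^2}.
\]

\emph{Bernstein} \citep[Lemma~2.7.7 and Corollary~2.8.3, after centring]{vershynin2018}.
If $(\xi_i,\zeta_i)$, $i\le\ell$, are i.i.d.\ pairs with
$\norm{\xi_1}_{\psi_2}\norm{\zeta_1}_{\psi_2}\le L$, then for $0\le u\le1$,
\[
  \Pr\Bigl(\Bigl|\frac1\ell\sum_{i\le\ell}\xi_i\zeta_i-\E\,\xi_1\zeta_1\Bigr|>uL\Bigr)
  \le2e^{-c\ell u^2}.
\]

\emph{Berry--Esseen} \citep[Section~XVI.5]{feller1971}. If $\xi_i$ are independent and
centred with $\sum_i\E\xi_i^2=1$, then the distribution function of $\sum_i\xi_i$ is
uniformly within $6\sum_i\E|\xi_i|^3$ of the standard normal distribution function
$\Phi$.

\medskip
From now on $C$ denotes a constant that depends only on $(c_\Sigma,C_\Sigma,K,\sigma)$
and may change between occurrences. Let $v$ be a random vector independent of
$\tilde X$. Apply Bernstein's inequality with $\ell\in\{n_0,N\}$ and
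$u=C\sqrt{(\log p)/\ell}=o(1)$, and take a union bound over at most $p^2$ entries. With
probability tending to one,
\begin{equation}\label{eq:conc}
  \norm{X_0^\top\varepsilon_0}_\infty\le C\sqrt{n_0\log p},\qquad
  \maxnorm{\hat\Sigma_0-\Sigma}\le C\sqrt{\frac{\log p}{n_0}},\qquad
  \norm{\Su v}_\infty\le C\norm{v}_* .
\end{equation}
For the third bound we condition on $v$. The $k$th entry of $\Su v$ is then an average
of $N$ independent copies of $x_k\,(x^\top v)$. Their mean is at most
$C_\Sigma\norm{v}_\infty$ in modulus, and we may take
$L=K^2\norm{v}_2\le C\norm{\Sigma^{1/2}v}_2$.

\begin{lemma}[Noise of the initialiser]\label{lem:noise}
Under Assumptions~\ref{ass:design} and~\ref{ass:JM}, with probability tending to one,
\[
  \norm{Z}_*\le C\Bigl(1+\sqrt{\frac pN}\Bigr)\sqrt{\frac{\log p}{n_0}} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $\sqrt{n_0}\,Z=B\varepsilon_0$ with $B:=M_1X_0^\top/\sqrt{n_0}$. It suffices to
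show that $\norm{B\varepsilon_0}_\infty\le C\sqrt{\log p}$ and
$\norm{B\varepsilon_0}_2^2\le Cp$ with probability tending to one.

Let $V:=BB^\top=M_1\hat\Sigma_0M_1^\top$. By Assumption~\ref{ass:JM} and
\eqref{eq:conc}, the matrices
\[
  V-M_1=M_1(M_1\hat\Sigma_0-I_p)^\top
  \quad\text{and}\quad
  V-M_1\Sigma M_1^\top=M_1(\hat\Sigma_0-\Sigma)M_1^\top
\]
are both $\op(1)$ in $\maxnorm{\cdot}$. The diagonal entries $d_k$ of $M_1$ therefore
satisfy $c_\Sigma d_k^2\le(M_1\Sigma M_1^\top)_{kk}\le d_k+\op(1)$ uniformly in $k$,
which gives $\max_kd_k\le1/c_\Sigma+\op(1)$. Hence
\[
  \max_kV_{kk}\le1/c_\Sigma+\op(1),\qquad
  \fnorm{V}\le\sqrt p\,\mnorm{M_1}+p\,\maxnorm{V-M_1}=\op(p).
\]

Now condition on $X_0$. The $k$th row of $B$ has squared length $V_{kk}$, so Hoeffding's
inequality and a union bound give the first claim. For the second,
$\norm{B\varepsilon_0}_2^2$ is the quadratic form in $\varepsilon_0$ with matrix
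$Q:=B^\top B$. Its conditional mean is $\sigma^2\operatorname{tr}V\le(C+\op(1))\,p$,
and its conditional variance is
\[
  \Var(\varepsilon_{0,1}^2)\sum_iQ_{ii}^2+2\sigma^4\sum_{i\ne l}Q_{il}^2
  \le C\fnorm{Q}^2=C\fnorm{V}^2=\op(p^2).
\]
Chebyshev's inequality gives the second claim.
\end{proof}

\subsection{The central limit theorem}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
\emph{Step 1 (the score).} By Stage~2 and \eqref{eq:init},
\begin{equation}\label{eq:score}
  g=\underbrace{\frac1mX_0^\top\varepsilon_0+\frac Nm\,\hat t\,\Su Z}_{=\,A_nX_0^\top\varepsilon_0/m}
  \;+\;\frac Nm\,\Su r .
\end{equation}
The vectors $Z$ and $r$ are functions of $(X_0,\varepsilon_0,\bext,\hat t)$. They are
thus independent of $\tilde X$, and \eqref{eq:conc} applies to each. With
Lemma~\ref{lem:noise} it bounds the supremum norm of the braced term by
$C\lambda_\circ$, with probability tending to one. With (i) it gives
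$\norm{\Su r}_\infty=\op(m^{-1/2})$, which is also $\op(\lambda_\circ)$. For $K_0$ large
enough, $\norm{g}_\infty\le\lambda/2$ therefore holds with probability tending to one.

\emph{Step 2 (linearity).} By \eqref{eq:lambda} we have
$\sqrt m\,\lambda\ge K_0\sigma\sqrt{\log p}$, so (ii) forces $s\mu_2\to0$.
Proposition~\ref{prop:remainder} thus applies with probability tending to one, and by
(ii) its bound is $\op(m^{-1/2})$. Inserting \eqref{eq:score} and using
$\mnorm{M_2}=\Op(1)$ once more,
\[
  \Bigl\lVert\tilde\beta-\beta^\star-\frac1mM_2A_nX_0^\top\varepsilon_0\Bigr\rVert_\infty
  =\op(m^{-1/2}).
\]
The $j$th coordinate of this statement is \eqref{eq:linear}.

\emph{Step 3 (normality).} The vector $w$ is a function of $(X_0,\tilde X,\hat t)$, so
it is independent of $\varepsilon_0$. By (iii) it is non-zero with probability tending
to one. Put $T:=w^\top\varepsilon_0/(\sigma\norm{w}_2)$ on that event, and $T:=0$
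elsewhere. On $\{w\ne0\}$ the Berry--Esseen inequality gives
\[
  \sup_{u\in\R}\bigl|\Pr(T\le u\mid w)-\Phi(u)\bigr|
  \le C\,\frac{\sum_i|w_i|^3}{\norm{w}_2^3}
  \le C\,\frac{\norm{w}_\infty}{\norm{w}_2}.
\]
By (iv) and bounded convergence, $T\Rightarrow\mathcal N(0,1)$. The right-hand side of
\eqref{eq:linear} is $\tau_{j,n}T+\op(1)$, which converges in distribution to
$\mathcal N(0,\tau_j^2)$ by (iii) and Slutsky's lemma.
\end{proof}

\end{document}
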